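# Estimation of entropy and Kullback–Leibler divergence for densities with a smooth logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider bounded densities $g$ on $\mathbb R^d$ that have a finite moment of order $\alpha$ and whose logarithm is within $O(h^s)$ of a polynomial of fixed degree on every cube of side $h\le 1$. Without knowing $s$ or $\alpha$, we construct an entropy estimator that differs from the oracle $-n^{-1}\sum\log g(X_i)$ by $n^{-\rho}$ in probability, up to logarithmic factors, where $\rho=\min\{4s/(4s+d),\ \alpha/(\alpha+d)\}$. Over classes of sufficiently large radius this exponent cannot be improved. Thus efficient estimation is possible if $s>d/4$ and $\alpha>d$, and uniform root-$n$ estimation is impossible if $s<d/4$ or $\alpha<d$. The method also lowers the smoothness needed for efficiency in the classes of Berrett, Samworth and Yuan from $d/2$ to $d/4$. The local polynomials have unrestricted coefficients, and efficiency persists when $\log\sup g$ grows like $n^\beta$ with $\beta<\alpha/(\alpha+d)-1/2$. We apply the results to the minimal Kullback–Leibler divergence from an exponential family.

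**Keywords** Entropy · Kullback–Leibler divergence · Locally parametric estimation · Efficiency · Minimax rate · Optimal design

## 1 Introduction

The bias of a local likelihood density estimator depends on how well the local family approximates $\log g$, rather than on how small or how steep the density $g$ is (Hjort and Jones 1996; Loader 1996). Lee and Park (2006) used such estimators to measure the distance between $g$ and a parametric model. Their limit theorems assume compact support and a compact parameter set, so they do not cover their own example of a skew-normal density and a normal model. This raises a basic question. How accurately can the distance be estimated on $\mathbb R^d$ if the only smoothness assumed is the kind that local likelihood exploits?

Let $X_1,\dots,X_n$ be independent with density $g$. The minimal Kullback–Leibler (KL) divergence from a model $\mathcal F=\{f(\cdot,\theta):\theta\in\Omega\}$ is
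$$D=-H(g)-\sup_{\theta\in\Omega}E\log f(X_1,\theta),\qquad H(g)=-\int g\log g .$$
The second term is a parametric quantity, and the difficulty lies in the entropy $H(g)$. The natural benchmark is the oracle
$$H_n^*=-n^{-1}\sum_{i=1}^n\log g(X_i).$$
We call an estimator *efficient* if it equals $H_n^*+o_p(n^{-1/2})$.

For densities of smoothness $s$ that are bounded away from zero on a cube, efficiency is possible when $s>d/4$ (Laurent 1996). Below that threshold the optimal rate is $n^{-4s/(4s+d)}$ (Birgé and Massart 1995; Kerkyacharian and Picard 1996; Robins et al. 2008). Without the lower bound on $g$ the entropy is not a smooth functional, and over Lipschitz balls root-$n$ estimation fails for all $s<d$ (Han et al. 2020).

Berrett et al. (2019) instead bounded the derivatives of $g$ relative to $g$. They proved that weighted nearest neighbour estimators are efficient when $s>d/2$ and a moment of order $\alpha>d$ is finite. They pointed out the gap between $d/2$ and $d/4$, and noted that Laurent's argument does not apply under full support. Two-sample functionals are treated by Berrett and Samworth (2023) and Holzmann and Meister (2026).

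A separate difficulty arises for nearly singular distributions. Gao et al. (2015) showed that standard nearest neighbour estimators of mutual information need a sample size exponential in its value. Gao et al. (2016) studied local likelihood entropy estimators that adapt to such geometry.

We determine the optimal exponent under local polynomial approximability of $\log g$, an upper bound on $g$ and a moment condition. One estimator attains it for all $s$ and $\alpha$. The thresholds for efficiency are $s=d/4$ and $\alpha=d$, and the same holds for the classes of Berrett et al. (2019). Our bounds depend on the concentration of $g$ only through $\log\sup g$. The estimator is built from local log-polynomial fits. It is a theoretical construction, and we make no claim about its computational cost.

Section 2 defines the estimators and states the results, Sect. 3 gives examples, and the Appendix contains the proofs.

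## 2 Estimation of entropy and Kullback–Leibler divergence

### 2.1 Definition of estimators

Put $J=\lceil\log_2n\rceil$ and $\delta_j=2^{-j}$. The first estimator has the following inputs:

- a degree $\ell$;
- numbers $\zeta>0$ and $\Lambda\in[1,n]$, where $\zeta$ plays the role of $s/d$;
- countable partitions $\mathcal P_0,\dots,\mathcal P_J$ of $\mathbb R^d$ into bounded Borel cells, each refining $\mathcal P_0$.

Let $\mathcal T$ be the space of polynomials of degree at most $\ell$, let $p$ be its dimension, and let $\mathcal T_{\mathbb Q}$ consist of its members with rational coefficients. Set
$$\lambda=p\log n,\quad \tau=\frac{\lambda}{\sqrt n},\quad \Delta_j=\frac{\delta_j}{p},\quad m_j=\Big\lceil\frac{35\lambda^2}{\Delta_j^2}\Big\rceil,\quad \nu=\frac n\Lambda,\quad r=\nu^{-4\zeta/(4\zeta+1)} .$$
Split the data as evenly as possible into a training half, with empirical measure $G_1$, and an evaluation half, with empirical measure $G_2$. Write $G$ for the true distribution.

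*Local fits.* Suppose that $C\in\mathcal P_j$ contains at least $m_j$ training points. Let $\widehat q_{j,C}$ be the first member of $\mathcal T_{\mathbb Q}$, in a fixed enumeration, such that
$$e^{-\Delta_j}\{G_1(B)^{1/2}-\tau\}\le\Big(\int_Be^{\widehat q_{j,C}}\Big)^{1/2}\le e^{\Delta_j}\{G_1(B)^{1/2}+\tau\}\tag{1}$$
for all $B=C\cap\{q>0\}$ with $q\in\mathcal T_{\mathbb Q}$. Take $\widehat q_{j,C}=0$ if there is none.

We use a fit only where the data determine it. Let $|q|_{j,C}$ be the $m_j$-th largest value of $|q|$ at the training points in $C$. Let $S_j$ be the union, over the cells just considered, of the sets
$$\{x\in C:\ |q(x)|\le p\,|q|_{j,C}\text{ for all }q\in\mathcal T\}.\tag{2}$$
For $x\in S_j\cap C$ put $\widehat g_j(x)=\exp\widehat q_{j,C}(x)$. For $x\in S=S_0$, take the largest $j$ with $x\in S_j$, and put $\widehat g(x)=\widehat g_j(x)$ and $\epsilon_0(x)=\delta_j$.

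*Smoothers.* Let $\mu$ be the measure with density $\widehat g_0$ on $S$. Let $v(x)$ be the vector of monomials of degree at most $\ell J$. Its length $p'$ is at most $pJ^d$. For $C\in\mathcal P_j$ with $\mu(C)>0$ and $\eta\in\{2^{-i}\mu(C):i\ge0\}$, choose a function $w$ on $C\cap S$ that maximises
$$\det M,\quad M=\int_Cvv^{\rm T}w\,d\mu,\qquad\text{subject to}\quad0\le w\le1/\eta,\quad\int_Cw\,d\mu=1.\tag{3}$$
For definiteness take the maximiser of least $L^2(\mu)$ norm, and extend it by zero.

For $x\in C\cap S$, let $\eta_j(x)$ be the largest of these $\eta$ for which $v(x)^{\rm T}M^{-1}v(x)\le p'$. Put $\eta_j(x)=0$ if there is none. With the corresponding $M$ and $w$, define
$$W_j(x,y)=v(x)^{\rm T}M^{-1}v(y)w(y).$$
A sequence $t_0,\dots,t_J\in(0,n^2]$ now determines a kernel $K$ and a function $\epsilon$ on $S$. Take the largest $j$ with $\eta_j(x)\ge1/t_j$, and put $K(x,\cdot)=W_j(x,\cdot)$ and $\epsilon(x)=\delta_j$. If there is no such $j$, put $K(x,\cdot)=0$ and $\epsilon(x)=1$. We write $Kh=\int K(\cdot,y)h(y)\,d\mu(y)$. Let $(K_l,\epsilon_l)$, $l=1,2,3$, correspond respectively to
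$$t_j=n,\qquad t_j=n\nu^{1/2}r,\qquad t_j=n\nu r\delta_j^2.\tag{4}$$

*Bias correction.* On $S$ put $u=g/\widehat g_0$, $\widehat u=\widehat g/\widehat g_0$, $e_0=u-\widehat u$ and $e_l=K_lu-\widehat u$. Define
$$\Psi=(2e_0e_3-e_3^2)\Big(\frac1{2\widehat u}-\frac{e_1}{2\widehat u^2}\Big)-\frac{e_1^3-3e_1^2e_0+(e_2-e_1)^2(3e_0-2e_2-e_1)}{6\widehat u^2}.\tag{5}$$
If $\zeta\ge1/4$, replace $e_1$ and $e_2$ by zero.

Each monomial of $\Psi$ has two or three factors $e_l$, and contains $e_0$ at most once. Therefore $\int\Psi\,d\mu$ has a conditionally unbiased estimator $\widehat R$, defined as follows. Assign a different evaluation observation $X$ to each factor. Replace $e_l(x)$ by $K_l(x,X)-\widehat u(x)$ for $l\ge1$. Replace the measure $e_0\,d\mu$ by the point mass at $X$, restricted to $S$, minus $\widehat u\,d\mu$. Integrate, and average over all assignments.

Now form
$$-\int_S(1+\log\widehat g)\,dG_2+\int_S\widehat g(x)\,dx-\widehat R.\tag{6}$$
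Exchange the two halves and average the two values of (6), with weights proportional to the evaluation sample sizes. This defines the first estimator, $\widetilde H_n$.

*Choice of inputs.* The second estimator needs no inputs. Take $\ell=\lceil\log n\rceil$. For $1\le i<J$ put
$$\rho_i=i/J,\qquad\zeta_i=\rho_i/(4-4\rho_i),\qquad\Lambda_i=\lambda^{1+1/\zeta_i},$$
and discard the indices with $\Lambda_i>n$. Let $\widetilde H_{n,i}$ use $\zeta_i$, $\Lambda_i$ and the partitions into dyadic cubes whose side is the largest power of two not exceeding $(\delta_j/\lambda)^{1/(d\zeta_i)}$. With $A=A(d)$ from Theorem 2.4 below, form the intervals
$$I_i=\widetilde H_{n,i}\pm\lambda^{A+5}\Lambda_in^{-\rho_i}.$$
Intersect them in increasing order of $i$ for as long as the intersection is nonempty. The midpoint of the result is $\widehat H_n$. Our estimator of $D$ is
$$\widehat D_n=-\widehat H_n-\sup_{\theta\in\Omega}n^{-1}\sum_{i=1}^n\log f(X_i,\theta).$$

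**Remark 2.1** The fit (1) is of the minimum distance type of Yatracos (1985). It replaces the local likelihood equation because it needs no lower bound on the local information matrix. The analysis of (2) uses bases of maximal volume, as in Awerbuch and Kleinberg (2008). Problem (3) is D-optimal design with a bounded density (Kiefer and Wolfowitz 1960; Fedorov 1989). Lattimore et al. (2020) used optimal designs to control uniform approximation error. The use of several resolutions in the cubic term follows Kerkyacharian and Picard (1996), and the final selection is a form of Lepski's method.

### 2.2 Theoretical properties

Fix $s,\alpha,L>0$ and an integer $\ell_0\ge0$. Put $\kappa=\alpha/(\alpha+d)$ and let $0\le\beta<\kappa$. Let $\mathcal G_\beta$ be the class of positive densities on $\mathbb R^d$ with the following properties:

1. On every cube of side $h\le1$, $\log g$ is uniformly within $Lh^s$ of a polynomial of degree at most $\ell_0$.
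2. $\int|x|^\alpha g(x)\,dx\le L$.
3. $\log\sup g\le Ln^\beta$.

The class $\mathcal G_0$ does not depend on $n$. If $\ell_0\ge s-1$, the first property holds whenever $\log g$ is an arbitrary polynomial of degree $\ell_0$ plus a function whose Hölder seminorm of order $s$ is at most a suitable multiple of $L$. Define
$$\rho=\min\Big\{\frac{4s}{4s+d},\ \frac{\alpha}{\alpha+d}-\beta\Big\}.$$

**Theorem 2.1** *For every $s,\alpha,L,\ell_0$ and $0\le\beta<\kappa$ there is a constant $c$ such that*
$$\sup_{g\in\mathcal G_\beta}P_g\big\{|\widehat H_n-H_n^*|>(\log n)^cn^{-\rho}\big\}\longrightarrow0 .$$
*In particular, $\widehat H_n$ is efficient uniformly over $\mathcal G_\beta$ if $s>d/4$, $\alpha>d$ and $\beta<\kappa-1/2$.*

**Theorem 2.2** *Let $\beta=0$ and $\ell_0\ge s-1$, and let $L$ be sufficiently large in terms of $d,s,\alpha$. Put $a_n=n^{-\rho}(\log n)^{-d-2}$. There is $c>0$ such that, for all large $n$, every estimator $T_n$ satisfies*
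$$\sup_{g\in\mathcal G_0}P_g\{|T_n-H_n^*|\ge ca_n\}\ge\tfrac14,$$
$$\sup_{g\in\mathcal G_0}P_g\big\{|T_n-H(g)|\ge c\max(n^{-1/2},a_n)\big\}\ge\tfrac15 .$$

Under the conditions of Theorem 2.2, the minimax exponent for the entropy over $\mathcal G_0$ is therefore
$$\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{\alpha}{\alpha+d}\Big\}.$$
Smoothness and tails enter separately. Inside the region of efficiency, the two theorems also identify the best exponent of the remainder term.

For the KL divergence, let $f(x,\theta)=f_0(x)\exp\{t(x)^{\rm T}\theta-\psi(\theta)\}$ be a minimal exponential family.

**Theorem 2.3** *Fix $g\in\mathcal G_0$. Suppose that $t(X_1)$ and $\log f_0(X_1)$ have finite second moments, and that $\psi'(\theta^G)=Et(X_1)$ for an interior point $\theta^G$ of $\Omega$. Then, for some constant $c$,*
$$\widehat D_n=\frac1n\sum_{i=1}^n\log\frac{g(X_i)}{f(X_i,\theta^G)}+O_p\{(\log n)^cn^{-\rho}\}.$$
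*If $s>d/4$ and $\alpha>d$, then*
$$\sqrt n(\widehat D_n-D)\longrightarrow N\Big(0,\ \operatorname{var}\log\frac{g(X_1)}{f(X_1,\theta^G)}\Big)$$
*in distribution.*

This is the variance in Theorem 2.2 of Lee and Park (2006), obtained here without a bias term or compactness assumptions. Their skew-normal example is covered, since its log-density has a bounded second derivative. When $g\in\mathcal F$ the leading sum vanishes, and the remainder bounds the size of $\widehat D_n$.

The upper bounds follow from a finite sample inequality. Its assumptions (C1)–(C3) are listed in the Appendix. They say that $\log g$ is within $\Delta_j$ of $\mathcal T$ on the non-negligible cells of $\mathcal P_j$, that the cell probabilities obey a counting bound with parameters $\Lambda,\zeta,\kappa$, and that $|\log g|\le b$ with high probability.

**Theorem 2.4** *There are constants $A$ and $n_0$, depending only on $d$, such that under* (C1)–(C3), *for all $n\ge n_0$ and $y>0$,*
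$$P\Big\{|\widetilde H_n-H_n^*|>y\lambda^A\big(\nu^{-4\zeta/(4\zeta+1)}+b\,\nu^{-\kappa}\big)\Big\}\le\frac1y+\frac3n .$$

**Remark 2.2** We have not determined the logarithmic factors, the boundary cases $s=d/4$ and $\alpha=d$, or the optimal exponent for $\beta>0$. Our statements hold in probability, whereas Berrett et al. (2019) prove efficiency in mean square.

## 3 Examples

*Derivatives bounded relative to the density.* Let $a\ge1$ be a nonincreasing function with $a(z)=o(z^{-\varepsilon})$ as $z\downarrow0$, for every $\varepsilon>0$. Put $m=\lceil s\rceil-1$. Let $\mathcal B$ consist of the $m$ times differentiable densities with $\sup g\le L$ and $\int|x|^\alpha g\le L$ such that, whenever $g(x)\ge z>0$,
$$|\partial^kg(x)|\le a(z)g(x)\qquad(1\le|k|\le m),$$
$$|\partial^kg(y)-\partial^kg(x)|\le a(z)g(x)|y-x|^{s-m}\qquad(|k|=m,\ |y-x|\le1/a(z)).$$
After enlarging $a$, each class of Berrett et al. (2019) is contained in such a class with the same smoothness and moment order.

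**Corollary 3.1** *Let $\rho=\min\{4s/(4s+d),\alpha/(\alpha+d)\}$. For each $\varepsilon\in(0,1)$ there are inputs, depending only on $d,s,\varepsilon$ and $n$, such that*
$$\sup_{g\in\mathcal B}P_g\{|\widetilde H_n-H_n^*|>n^{-\rho+\varepsilon}\}\to0 .$$
*Hence efficient estimation over $\mathcal B$ is possible if $s>d/4$ and $\alpha>d$. If $L$ and $\inf a$ are sufficiently large, the lower bounds of Theorem 2.2 also hold over $\mathcal B$.*

*Concentration near a curve.* On $\mathbb R^2$ let
$$g(x,y)\propto\exp\{-x^2-(y-x^2)^2/T+U(x,y)\},$$
where $U$ lies in a fixed ball of bounded $s$-Hölder functions with $s>1/2$. Fix $\beta<1/2$. All moments are bounded for $T\le1$, and $\sup g=O(T^{-1/2})$. Theorem 2.1 shows that $\widehat H_n$ is efficient uniformly over $\exp(-n^\beta)\le T\le1$, without knowledge of the curve, of $T$ or of $U$.

*Low temperatures.* Let $g\propto\exp(-U/T)$ on $[0,1)^d$. Suppose that $U$ has a holomorphic extension, bounded by one, to a fixed complex neighbourhood of the closed cube, and that $T\ge e^{-B}$ for a known $B\ge1$.

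Take every $\mathcal P_j$ to be the unit grid. Polynomial approximation of $U$ converges geometrically, so (C1) holds with $\ell=O(B+\log n)$. Condition (C2) holds with $\Lambda=\kappa=1$ and $\zeta=\log n$. Since $U$ is Lipschitz, $\sup g=O(e^{dB})$, and (C3) holds with $b=O(B+\log n)$. Theorem 2.4 gives
$$\widetilde H_n-H_n^*=O_p\{(B+\log n)^c/n\},$$
with $c$ depending only on $d$. Also $\operatorname{var}\log g(X_1)=O(B^2)$. A sample size polynomial in $B$ therefore suffices to estimate the entropy to any fixed accuracy.

## 4 Appendix

### A.1 Assumptions

Theorem 2.4 assumes the following, for some $\kappa\in(0,1]$ and $b\ge1$.

(C1) For every $j$ and every $C\in\mathcal P_j$ with $G(C)\ge n^{-3}$, there is $q\in\mathcal T$ with $\sup_C|\log g-q|\le\Delta_j$.

(C2) For every $j$ and every $z>0$, $\ \sum_{C\in\mathcal P_j}\min\{G(C),z\}\le(\Lambda z\delta_j^{-1/\zeta})^\kappa$.

(C3) $G(|\log g|>b)\le n^{-2}$.

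In A.2–A.4, $x\lesssim y$ means that $x\le\lambda^Ay$ for $n\ge n_0$, with $A$ and $n_0$ depending only on $d$. Put $r_*=r+\nu^{-\kappa}$. Both $r$ and $\nu^{-\kappa}$ are at least $1/\nu\ge1/n$.

### A.2 The local fits

**Lemma A.1** *There is an event $\mathcal E$, determined by the training half, with $P(\mathcal E)\ge1-1/n$, on which*
$$|\log\widehat g_j-\log g|\le8\delta_j\quad\text{on }S_j,\qquad0\le j\le J.\tag{7}$$
*Moreover,*
$$E\,G(S_j^c)\lesssim(\nu^{-1}\delta_j^{-2-1/\zeta})^\kappa.\tag{8}$$

*Proof* Let $m$ be the training sample size. We use the two relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). Suppose that a class of sets has at most $N$ traces on any $2m$ points. Then, with probability at least $1-2z$, all its members satisfy
$$|G_1(B)-G(B)|\le2\big[\max\{G_1(B),G(B)\}\log(4N/z)/m\big]^{1/2}.$$
The sets $\{q>0\}$ have VC dimension at most $p$. So for the sets $C\cap\{q>0\}$, over all cells and all $j$, we have $N\le1+2m(J+1)(2m+1)^p$. Hence, for $n$ larger than an absolute constant, the event
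$$\mathcal E=\Big\{\sup_B|G_1(B)^{1/2}-G(B)^{1/2}|\le\tau\Big\}$$
has probability at least $1-1/n$.

Work on $\mathcal E$. Let $C\in\mathcal P_j$ contain at least $m_j$ training points, and write $\Delta=\Delta_j$. Then $G_1(C)\ge35\tau^2$, so $G(C)\ge n^{-3}$. By (C1) there is $q_C\in\mathcal T_{\mathbb Q}$ within $2\Delta$ of $\log g$ on $C$. This polynomial satisfies (1), so $\widehat q=\widehat q_{j,C}$ does too.

Let $B_\pm=C\cap\{\pm(\widehat q-q_C)>6\Delta\}$. On $B_+$ we have $\widehat q\ge\log g+4\Delta$, and on $B_-$ we have $\widehat q\le\log g-4\Delta$. Thus (1) gives
$$e^{2\Delta}G(B_+)^{1/2}\le e^{\Delta}\{G(B_+)^{1/2}+2\tau\},$$
$$e^{-2\Delta}G(B_-)^{1/2}\ge e^{-\Delta}\{G(B_-)^{1/2}-2\tau\}.$$
It follows that $G(B_+)^{1/2}\le2\tau/\Delta$ and $G(B_-)^{1/2}\le4\tau/\Delta$. The number of training points in $B_+\cup B_-$ is then at most $m(3^2+5^2)\tau^2/\Delta^2<m_j$. Hence $|\widehat q-q_C|_{j,C}\le6\Delta$. By (2), $|\widehat q-\log g|\le6p\Delta+2\Delta\le8\delta_j$ on $S_j\cap C$. This proves (7).

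For (8), consider any $m+1$ points. Call one of them *exposed* if it lies in $C$ but not in the set $S_j$ built from the other $m$. We claim that at most $pm_j$ points are exposed.

Represent each point in $C$ by its vector of monomials of degree at most $\ell$. Among these vectors choose a basis of their span with maximal volume. By Cramer's rule, every other vector is a combination of this basis with coefficients in $[-1,1]$. Remove the basis and repeat, until $m_j$ bases have been removed or no points remain. At most $pm_j$ points are removed. If $x$ remains and $q\in\mathcal T$, then each of the $m_j$ disjoint bases contains a point at which $|q|\ge|q(x)|/p$. So $x$ is not exposed, and the claim follows.

By exchangeability, $E\,G(C\setminus S_j)\le\min\{G(C),pm_j/(m+1)\}$. Summing over $C$ and using (C2) gives (8). ∎

On $\mathcal E$, the functions $u$ and $\widehat u$ lie between positive absolute constants, $\mu(S)\le e^8$, and $|e_0|\lesssim\epsilon_0$.

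### A.3 The smoothers

**Lemma A.2** *On $\mathcal E$, let $(K,\epsilon)$ correspond to $t_0,\dots,t_J\le n^2$. Then:*

(a) *$|Ku-u|\lesssim\epsilon$ on $S$;*

(b) *$K$ has operator norm $\lesssim1$ on $L^2(\mu)$;*

(c) *$\int K(x,y)^2d\mu(y)\lesssim t_j$ whenever $\epsilon(x)=\delta_j$;*

(d) *$\mu(\epsilon>\delta_j)\lesssim(\Lambda\delta_j^{-1/\zeta}/t_j)^\kappa$.*

*Proof* The constraint set in (3) is nonempty, convex and weakly compact in $L^2(\mu)$, so a maximiser exists. Its matrix $M$ is invertible because $\mu$ is absolutely continuous. Differentiating $\log\det$ towards any feasible $w'$ gives
$$\int_Cv^{\rm T}M^{-1}v\,w'\,d\mu\le p' .$$
Let $B=\{x\in C\cap S:v(x)^{\rm T}M^{-1}v(x)>p'\}$. If $\mu(B)\ge\eta$, then $w'=1_B/\mu(B)$ is feasible and violates this inequality. Hence $\mu(B)<\eta$. As the values of $\eta$ are dyadic fractions of $\mu(C)$, we obtain, for $z,\eta>0$,
$$\mu\{x\in C:\eta_j(x)<z\}\le\min\{\mu(C),2z\},\qquad\mu\{x\in C:\eta_j(x)=\eta\}\le2\eta.\tag{9}$$
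If $\epsilon(x)>\delta_j$, then $\eta_j(x)<1/t_j$. So (d) follows from (9), (C2) and $\mu\le e^8G$.

If $\eta_j(x)=\eta>0$, the Cauchy–Schwarz inequality gives
$$|W_jh(x)|^2\le p'\int_Ch^2w\,d\mu\le p'\min\Big\{\sup_{C\cap S}h^2,\ \eta^{-1}\int_Ch^2d\mu\Big\}.\tag{10}$$
This proves (c). Only values $\eta\in[n^{-2},e^8]$ are used in $K$, and each cell has $O(\log n)$ of them. Integrate (10) over $\{x\in C:\eta_j(x)=\eta\}$, apply (9), and sum over $\eta$, $C$ and $j$. This proves (b).

Part (a) is trivial where no level is selected. Otherwise the selected cell $C\in\mathcal P_j$ has $\mu(C)\ge n^{-2}$, and so $G(C)\ge n^{-3}$. Since $\mathcal P_j$ refines $\mathcal P_0$, (C1) gives $q\in\mathcal T$ with $|\log u-q|\le\delta_j$ on $C\cap S$. By (7), $|q|\le9$ there. Thus $u$ is within an absolute constant times $\delta_j$ of $\sum_{i\le J}q^i/i!$ on $C\cap S$. The kernel $W_j$ reproduces this polynomial, whose degree is at most $\ell J$. Applying (10) to the difference proves (a). ∎

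**Lemma A.3** *Let $\pi$ be a measure of total mass $\lesssim1$, let $k\le4$, and let $\gamma>0$. Suppose that $\epsilon^{(1)},\dots,\epsilon^{(k)}$ take values in $\{\delta_0,\dots,\delta_J\}$, and that $\pi(\epsilon^{(i)}>\delta_j)\lesssim(z_i\delta_j^{-\gamma})^\kappa$ with $0<z_i\le1$. If $z$ is the geometric mean of the $z_i$, then*
$$\int\prod_{i=1}^k\epsilon^{(i)}d\pi\lesssim z^{k/\gamma}+z^\kappa+n^{-1}.$$

*Proof* The set where some factor equals $\delta_J$ contributes $\lesssim1/n$. The rest splits into at most $J^k$ sets on which $\epsilon^{(i)}=2\delta_{j_i}$ for all $i$. Let $\delta$ be the geometric mean of the $\delta_{j_i}$. The measure of such a set is at most the geometric mean of the $k$ assumed bounds, so the set contributes $\lesssim\delta^k\min\{1,(z\delta^{-\gamma})^\kappa\}$. For $\delta\le z^{1/\gamma}$ this is at most $z^{k/\gamma}$. On $[z^{1/\gamma},1]$ it is monotone in $\delta$, with end values $z^{k/\gamma}$ and $z^\kappa$. ∎

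### A.4 Proof of Theorem 2.4

Write $E'$ for expectation restricted to $\mathcal E$. Apply Lemma A.3 to the joint measure of the training data and $x$. By (8),
$$E'\int\epsilon_0^k\,d\mu\lesssim\nu^{-k\zeta/(2\zeta+1)}+\nu^{-\kappa},\qquad k=2,3,4 .$$
Since $1+2\zeta/(2\zeta+1)\ge8\zeta/(4\zeta+1)$, this yields
$$\frac1nE'\!\int\epsilon_0^2d\mu\lesssim r_*^2,\qquad E'\!\int\epsilon_0^4d\mu\lesssim r_*,\qquad E'\!\int\epsilon_0^3d\mu\lesssim r_*\ \text{ if }\zeta\ge\tfrac14.\tag{11}$$
For $\epsilon_3$, Lemma A.2(d) gives $\gamma=2+1/\zeta$ and $z=(\nu^2r)^{-1}\le1/\nu$. Here $z^{2/\gamma}=r$, so on $\mathcal E$
$$\int\epsilon_3^2\,d\mu\lesssim r_*.\tag{12}$$
If $\zeta<1/4$, then $r\ge\nu^{-1/2}$. For $\epsilon_1$ and $\epsilon_2$ we have $\gamma=1/\zeta$, $z_1=1/\nu$ and $z_2=(\nu^{3/2}r)^{-1}\le z_1$. Also $z_2^{3\zeta}\le(z_1z_2^2)^\zeta=r^{1+2\zeta}\le r$. Therefore, on $\mathcal E$,
$$\int\epsilon_2^2(\epsilon_1+\epsilon_2)\,d\mu\lesssim r_*\qquad\text{if }\zeta<\tfrac14.\tag{13}$$

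*Bias of the correction.* Let $R=\int\{u\log(u/\widehat u)-u+\widehat u\}\,d\mu$. On $\mathcal E$, Taylor's theorem gives
$$R=\int\Big(\frac{e_0^2}{2\widehat u}-\frac{e_0^3}{6\widehat u^2}\Big)d\mu+O\Big(\int e_0^4\,d\mu\Big).$$
Expanding (5) shows that
$$\frac{e_0^2}{2\widehat u}-\frac{e_0^3}{6\widehat u^2}-\Psi=(e_0-e_3)^2\Big(\frac1{2\widehat u}-\frac{e_1}{2\widehat u^2}\Big)-\frac{(e_0-e_2)^2\{3(e_0-e_1)-2(e_0-e_2)\}}{6\widehat u^2}.$$
By Lemma A.2(a), the absolute value of the right side is $\lesssim\epsilon_3^2+\epsilon_2^2(\epsilon_1+\epsilon_2)$ if $\zeta<1/4$. It is $\lesssim\epsilon_3^2+\epsilon_0^3$ if $\zeta\ge1/4$. Hence (11)–(13) imply
$$E'\Big|R-\int\Psi\,d\mu\Big|\lesssim r_*.\tag{14}$$

*Variance of the correction.* Condition on training data in $\mathcal E$. All coefficients in (5), and all $|e_l|$, are $\lesssim1$. Put $k_l(x)=\int K_l(x,y)^2d\mu(y)$. By (4) and Lemma A.2(c),
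$$k_1\lesssim n,\qquad k_2\lesssim n^{3/2}r,\qquad k_3\lesssim n^2r\epsilon_3^2 .$$

Consider a monomial $\omega\prod_ie_{l_i}$ of $\Psi$. Write the estimator of each factor as its mean plus a centred term, and expand. Each nonempty set $I$ of centred factors gives a completely degenerate U-statistic. Its kernel is obtained by centring, in every argument, the function
$$h_I(y_i:i\in I)=\int\omega(x)\prod_{i\notin I}e_{l_i}(x)\prod_{i\in I}K_{l_i}(x,y_i)\,d\mu(x).$$
Here $K_0$ is the identity, meaning evaluation at $x=y_i$, and $h_I$ vanishes unless all its arguments lie in $S$. Centring is an $L^2$ contraction, and $G\le e^8\mu$ on $S$. So the variance of this U-statistic is $\lesssim n^{-|I|}\|h_I\|^2$, with the norm taken in $L^2(\mu^{|I|})$.

Select $i_*\in I$ with $l_{i_*}=0$ if possible, and otherwise with $l_{i_*}$ largest. As a function of $y_{i_*}$, $h_I$ is the adjoint of $K_{l_{i_*}}$ applied to the product of the other factors. Lemma A.2(b), followed by integration over the other arguments, gives
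$$\|h_I\|^2\lesssim\int\prod_{i\notin I}e_{l_i}^2\prod_{i\in I\setminus\{i_*\}}k_{l_i}\,d\mu.\tag{15}$$

If $\zeta\ge1/4$, only $e_0e_3$ and $e_3^2$ occur. The conditional variance of $\widehat R$ is then
$$\lesssim n^{-1}\int(\epsilon_0^2+\epsilon_3^2)\,d\mu+r\int\epsilon_3^2\,d\mu .$$
If $\zeta<1/4$, the only cubic monomials containing $e_3$ are $e_0e_1e_3$ and $e_1e_3^2$. By (15), the conditional variance is
$$\lesssim\frac1n+\frac1{n^2}\int(k_1+k_2+k_3)\,d\mu+\frac1{n^3}\int\{k_1k_3+(k_1+k_2)^2\}\,d\mu\lesssim r^2+r\int\epsilon_3^2\,d\mu,$$
where we used $n^{-1/2}\le r$. In both cases, (11), (12) and (14) give
$$E'|\widehat R-R|\lesssim r_*.\tag{16}$$

*Conclusion.* The difference between (6) and $-\int\log g\,dG_2$ equals
$$\int\Big(1_S\log\frac g{\widehat g}+1_{S^c}\Big)d(G_2-G)+(R-\widehat R)+\int_{S^c}\log g\,dG_2 .$$
By (7), (8) and (11), the first term has $E'$-second moment $\lesssim r_*^2$. The second term is controlled by (16). If $|\log g(X_i)|\le b$ for all $i$, the third is at most $bG_2(S^c)$ in absolute value. This bound has expectation $\lesssim b\nu^{-\kappa}$ by (8).

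The event just used and the two events $\mathcal E$, one for each half, hold together with probability at least $1-3/n$. Averaging over the halves and applying Markov's inequality completes the proof. ∎

### A.5 Proofs of Theorems 2.1 and 2.3 and Corollary 3.1

We first record three consequences of the moment condition.

Consider a grid of side $h\le1$, and let $y=zh^{-d}$. For $y\le1$, separate the cubes that meet the ball of radius $Q=y^{-1/(\alpha+d)}$ from the others. This gives
$$\sum_C\min\{G(C),z\}\le z(4Q/h)^d+LQ^{-\alpha}=(4^d+L)(zh^{-d})^\kappa.\tag{17}$$
The final bound is trivial for $y>1$.

Next, $G(\log g<-b)\le LQ^{-\alpha}+(2Q)^de^{-b}$ for every $Q>0$. With $Q=n^{3/\alpha}$, this is at most $n^{-2}$ for all $b\ge(\log n)^2$ and large $n$.

Finally, $E\log^2g(X_1)$ is bounded in terms of $\sup g$ and the moment. Indeed, where $g(x)\ge(1+|x|)^{-2d-2}$ we have $|\log g(x)|=O\{\log(2+|x|)\}$. Elsewhere $g\log^2g=O(g^{1/2})=O\{(1+|x|)^{-d-1}\}$.

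*Proof of Theorem 2.1* Let $i$ be a retained index with $\rho_i\le\rho$. Then $d\zeta_i\le s$, so the cubes of $\mathcal P_j$ satisfy $Lh^s\le L\delta_j/\lambda$. Thus (C1) holds once $\log n\ge\max(L,\ell_0)$. Also $h^{-d}\le2^d(\lambda/\delta_j)^{1/\zeta_i}$, so (17) gives (C2) with $\Lambda_i$. Condition (C3) holds with $b=n^\beta(\log n)^2$. How large $n$ must be does not depend on $i$ or $g$. With $\nu=n/\Lambda_i$,
$$\nu^{-\rho_i}+b\nu^{-\kappa}\le2\Lambda_i(\log n)^2n^{-\rho_i}.$$

Apply Theorem 2.4 with $y=(\log n)^2$, and take a union bound over at most $J$ indices. With probability tending to one uniformly, $H_n^*\in I_i$ for all retained $i\le i^*=\lfloor\rho J\rfloor$. On this event $\widehat H_n\in I_{i^*}$ as well.

Since $\rho_{i^*}\to\rho>0$, the number $\Lambda_{i^*}$ is at most a fixed power of $\log n$. In particular $i^*$ is retained. Finally $n^{-\rho_{i^*}}\le2n^{-\rho}$, so $I_{i^*}$ has the required length. ∎

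*Proof of Theorem 2.3* Let $\bar t=n^{-1}\sum t(X_i)$. The log-likelihood is concave and $\psi''(\theta^G)$ is positive definite. Therefore
$$\sup_{\theta\in\Omega}\frac1n\sum_{i=1}^n\log\frac{f(X_i,\theta)}{f(X_i,\theta^G)}=O_p\big(|\bar t-\psi'(\theta^G)|^2\big)=O_p(n^{-1}).$$
Theorem 2.1 now gives the expansion. Its summands have mean $D$ and finite variance, so the central limit theorem applies. ∎

*Proof of Corollary 3.1* Take $\ell=m$, $\zeta=s/d$ and $\Lambda=n^{\varepsilon/2}$. Use dyadic cubes whose side $h$ is the largest power of two not exceeding $n^{-\varepsilon/(4d)}\delta_j^{1/s}$. The preliminary bounds give (C2), and (C3) with $b=(\log n)^2$.

A cube of probability at least $n^{-3}$ contains a point $x$ with $g(x)\ge n^{-3}$. Put $\bar a=a(n^{-3})=n^{o(1)}$. On this cube, for large $n$,
$$g(y)/g(x)=1+q(y-x)+O(\bar ah^s),$$
where $q$ has degree at most $m$, no constant term, and coefficients $O(\bar a)$. Both $\bar ah$ and $\bar ah^s$ tend to zero. Expanding the logarithm shows that $\log g$ is within $O(\bar a^{m+1}h^s)=o(\delta_j)$ of a polynomial of degree $m$, uniformly in $j$. So (C1) holds and Theorem 2.4 applies.

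The lower bounds hold because all densities constructed in A.6 satisfy the conditions defining $\mathcal B$ with a constant function $a$. ∎

### A.6 Proof of Theorem 2.2

Let $\phi(x)=c_d\exp\{-(1+|x|^2)^{1/2}\}$ be normalised to be a density. For every multi-index $k$ we have $|\partial^k\phi|\le C_k\phi$. Every location mixture of $\phi$ inherits these inequalities. Its logarithm therefore has uniformly bounded derivatives of each positive order.

*The smoothness term.* We use the standard perturbation argument; see Birgé and Massart (1995). Divide the unit cube into $k=h^{-d}$ cubes, where $h\asymp n^{-2/(4s+d)}$. Let $\chi_1,\dots,\chi_k$ be copies on these cubes of a fixed nonzero smooth function with integral zero and compact support in $(0,1)^d$. For signs $\omega_i$ put
$$g_\omega=\phi+\varepsilon\sum_i\omega_i\chi_i,\qquad\varepsilon=c_0h^s .$$
For small $c_0$ these densities belong to $\mathcal G_0$.

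Put $v_i=\varepsilon^2\int\chi_i^2/\phi=O(\varepsilon^2/k)$. For independent uniform sign vectors $\omega,\omega'$, the chi-square divergence of the mixture of the $g_\omega^{\otimes n}$ from $\phi^{\otimes n}$ is
$$E\Big(1+\sum_i\omega_i\omega_i'v_i\Big)^n-1\le\exp\Big(\frac{n^2}2\sum_iv_i^2\Big)-1=O(c_0^4).$$
Choose $c_0$ so that the total variation distance is at most $1/4$.

Let $H_n^\phi=-n^{-1}\sum\log\phi(X_i)$. Under $\phi$ this equals $H_n^*$. Under $g_\omega$, the difference $H_n^\phi-H_n^*$ has mean at least $c_1\varepsilon^2$, for some $c_1>0$, and variance $O(\varepsilon^2/n)=o(\varepsilon^4)$.

The test that rejects $\phi$ when $|T_n-H_n^\phi|\ge c_1\varepsilon^2/4$ has error probabilities summing to at least $3/4$. Hence, under one of our densities, $|T_n-H_n^*|\ge c_1\varepsilon^2/4$ with probability at least $3/8-o(1)$. Here $\varepsilon^2\asymp n^{-4s/(4s+d)}$.

*The tail term.* We use the following consequence of Theorem 1 of Wu and Yang (2016). From $N\ge k$ observations on $k$ symbols, the minimax mean squared error for the Shannon entropy is at least an absolute constant times $\{k/(N\log k)\}^2$.

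Put $Q=9\log n$, $w=(nQ^d)^{-\kappa}$ and $k=\lceil nw\rceil$. Choose distinct points $z_0=0,z_1,\dots,z_k$ of $Q\mathbb Z^d$ with norms $O(Qk^{1/d})$. For a probability vector $\pi$ on $\{1,\dots,k\}$, let
$$g_\pi=\sum_{j=0}^kp_j\phi(\cdot-z_j),\qquad p_0=1-w,\quad p_j=w\pi_j .$$
Since $w(Qk^{1/d})^\alpha=O(1)$, all these densities belong to $\mathcal G_0$.

Write $X_i=z_{Z_i}+\xi_i$, where $Z_i$ has distribution $(p_j)$ and $\xi_i$ has density $\phi$. With probability tending to one uniformly in $\pi$, we have $|\xi_i|\le2\log n$ and $p_{Z_i}\ge n^{-3}$ for all $i$. On this event, component $Z_i$ contributes at least $c_de^{-1}n^{-5}$ to $g_\pi(X_i)$. The other components together contribute at most $c_dn^{-7}$. Therefore
$$H_n^*=V_n-\frac1n\sum_{i:Z_i\ne0}\log\pi_{Z_i}+O(n^{-2}),$$
where
$$V_n=-\frac1n\sum_{i=1}^n\big\{\log\phi(\xi_i)+1(Z_i=0)\log(1-w)+1(Z_i\ne0)\log w\big\}.$$
The term $-n^{-1}\sum\log\pi_{Z_i}$ has mean $wH(\pi)$, where $H(\pi)$ is the Shannon entropy, and variance $O(w\log^2k/n)$. Thus
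$$|(H_n^*-V_n)/w-H(\pi)|\le k^{-1/4}$$
with probability tending to one, uniformly in $\pi$.

Suppose that $|T_n-H_n^*|<w\eta$ with probability at least $3/4$ for every $\pi$. Given $2k$ observations from $\pi$, we can simulate all the pairs $(Z_i,\xi_i)$, unless more than $2k$ labels are nonzero. That exception has probability tending to zero. So $(T_n-V_n)/w$ estimates $H(\pi)$ to within $\eta+k^{-1/4}$ with probability at least $2/3$.

Take the median of a sufficiently large multiple of $\log k$ independent repetitions, and truncate it to $[0,\log k]$. This uses $O(k\log k)$ observations and has mean squared error at most $(\eta+k^{-1/4})^2+1/k$. Averaging out the simulation does not increase this error. The bound of Wu and Yang forces $\eta\ge c/\log^2k$. Hence $w\eta\ge c'n^{-\kappa}(\log n)^{-d-2}$. The two constructions together prove the first assertion.

*The entropy itself.* By A.5, $H_n^*-H(g)=O_p(n^{-1/2})$ uniformly over $\mathcal G_0$. If $\rho<1/2$, the second assertion therefore follows from the first.

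If $\rho\ge1/2$, compare $\phi$ with $t^d\phi(t\,\cdot)$, where $t=1+c_0n^{-1/2}$. Their entropies differ by $d\log t$, and their squared Hellinger distance is $O(c_0^2/n)$. For small $c_0$ the product measures are within $1/4$ in total variation. The testing argument above then completes the proof. ∎
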